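# STEIN'S UNBIASED RISK ESTIMATE FOR ARBITRARY ERRORS WITH TAILS $\exp(-|z|^\gamma)$, $\gamma>1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the model $Y=X+Z$ in $\mathbb R^d$, where the error $Z$ has a known distribution with $\mathbb E\exp(s_0|Z|^\gamma)<\infty$ for some $s_0>0$, $\gamma>1$. Nothing is assumed about the zeros of its Fourier transform. Deconvolution can be logarithmically slow for such errors. We show that the quadratic risk of an estimator of $X$ can nevertheless be estimated without bias, provided the estimator has $1/(\gamma-1)$ derivatives in an exponentially weighted $L^2$ space. Unbiasedness holds at almost every value of $X$, and at every value if the error density is $O(\exp(-s_0|z|^\gamma))$. Thus one derivative suffices for every error density with a Gaussian upper bound, as in Stein's formula for normal errors. The order $1/(\gamma-1)$ is optimal among risk estimates of finite variance, already for $d=1$. For $\gamma=1$, even infinite differentiability is not enough. As an application, a Tikhonov estimator computed from noisy data matches the best rule in a Sobolev ball of sufficiently high order up to $O(n^{-1/2})$, for signals satisfying the same tail condition.

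AMS subject classifications: 62G05, 62C12, 30D15.

Key words: Unbiased risk estimation, deconvolution, Tikhonov's regularization, entire functions.

## 1 Introduction

Suppose that we observe
$$Y_j=X_j+Z_j,\qquad j=1,\dots,n, \tag{1}$$
where the errors $Z_j$ are independent copies of a random vector $Z\in\mathbb R^d$ and are independent of $(X_1,\dots,X_n)$. The distribution of $Z$ is known. We denote it by $g$, and use the same letter for its density when there is one. Fourier transforms are written as
$$g^{\rm ft}(t)=\mathbb Ee^{it\cdot Z},\qquad f^{\rm ft}(t)=\int f(x)e^{it\cdot x}dx .$$

The deconvolution problem asks for the density of the $X_j$. It requires division by $g^{\rm ft}$, so the zeros of $g^{\rm ft}$ are an obstacle. Hall and Meister [9] and Belomestny and Goldenshluger [2] treated zeros lying in arithmetic progressions. Trong, Phuong, Tuyen and Thanh [17] removed all conditions on their position. For $d=1$ and $\gamma\in(1,2)$, they assumed only that $g\in L^2$ and
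$$\mathbb Ee^{s_0|Z|^\gamma}\le M. \tag{2}$$
By Cartan's theorem and Tikhonov's regularization they obtained a logarithmic rate. Normal errors satisfy their assumptions, so logarithmic rates cannot be avoided over classes of finite smoothness (Carroll and Hall [3], Fan [6]).

Often one wants to recover the values $X_j$ themselves. One then needs to judge from the noisy data how well a given rule does this. Write the rule as $y\mapsto y-\varphi(y)$. Its risk at $X=\theta$ is
$$\mathbb E|Z|^2+\mathbb E|\varphi(\theta+Z)|^2-2\,\mathbb E[Z\cdot\varphi(\theta+Z)].$$
If a function $u$, not depending on $\theta$, satisfies
$$\mathbb Eu(\theta+Z)=\mathbb E[Z\cdot\varphi(\theta+Z)], \tag{3}$$
then
$$\mathbb E|Z|^2+|\varphi(Y)|^2-2u(Y) \tag{4}$$
is an *unbiased risk estimate*.

For standard normal errors, Stein [14] showed that $u=\operatorname{div}\varphi$ solves (3). Hudson [10] found related identities for exponential families. The work closest to ours is that of Averkamp and Houdré [1], who solved (3) for infinitely divisible laws with finite variance and for the uniform law. For more general errors, Fathi, Goldstein, Reinert and Saumard [7] bounded the bias of Stein's estimate.

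Raphan and Simoncelli [13] expressed the solution for additive errors through the Fourier multiplier $\nabla g^{\rm ft}/g^{\rm ft}$. This multiplier is singular at every zero of $g^{\rm ft}$, so the formula does not decide whether $u$ exists. Torres [16] characterized when the corresponding operator is well defined on mixture densities. To solve (3) one needs, in addition, a continuity estimate for that operator. To our knowledge, no earlier result gives a solution under a tail condition alone.

In the present paper we take the point of view of [17] and assume only (2), with $\gamma>1$. Put
$$\alpha=\frac1{\gamma-1},\qquad p=\alpha+1=\frac{\gamma}{\gamma-1}.$$
We prove in every dimension that (3) is solvable, for almost every $\theta$, whenever $\varphi$ has $\alpha$ derivatives in an exponentially weighted $L^2$ space. The norm of the solution is bounded uniformly over all errors satisfying (2). The identity holds for every $\theta$ under a pointwise bound on the error density, or under more smoothness of $\varphi$. We also prove that $\alpha$ cannot be lowered for solutions of finite variance, and that the result fails for $\gamma=1$. Our constants depend on $d$.

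The proof does not estimate the set where $g^{\rm ft}$ is small. By the duality method for convolution equations (see Malgrange [12]), the multiplier has to be tested only on functions divisible by $g^{\rm ft}$. Such a function inherits all the zeros of $g^{\rm ft}$. By Jensen's formula, it is small wherever these zeros cluster, and this compensates for the size of the multiplier.

Section 2 treats (3) as an operator equation and gives a criterion for solvability. Section 3 contains the main theorem, an explicit formula for $d=1$, the application to model (1) and the lower bound. The key inequality, Lemma 3.1, is proved in Section 4.

## 2 Tikhonov's regularization

Let $s_0>0$, $\gamma>1$, $M\ge1$, and let $\mathcal G$ be the set of all distributions on $\mathbb R^d$ satisfying (2). Fix an integer $r\ge0$ and a number $0<a\le2^{-\gamma-1}s_0$. By convexity,
$$4a|\theta+z|^\gamma\le s_0|\theta|^\gamma+s_0|z|^\gamma. \tag{5}$$
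Unless stated otherwise, $C$ denotes constants depending only on $d,s_0,\gamma,M,r,a$ and on the number $b$ introduced in Section 3.

Let $W^r$ be the real Hilbert space with norm
$$\|u\|_{W^r}^2=\sum_{|\beta|\le r}\int|\partial^\beta u(y)|^2e^{-2a|y|^\gamma}dy .$$
Cutting off and mollifying shows that $C_c^\infty$ is dense in $W^r$. If $r>d/2$, we always take continuous representatives. Sobolev's inequality on the unit ball centered at $y$ then gives
$$|u(y)|\le Ce^{2a|y|^\gamma}\|u\|_{W^r}. \tag{6}$$

To pass from almost every $\theta$ to every $\theta$, we shall use either of the following conditions.

**(A)** $g$ has a density with $g(z)\le Be^{-s_0|z|^\gamma}$ for some $B$.

**(B)** $r>d/2$.

Put $d\pi(\theta)=e^{-s_0|\theta|^\gamma}d\theta$. For $u\in W^r$, and for $\varphi:\mathbb R^d\to\mathbb R^d$ with components in $W^r$, define
$$Au(\theta)=\mathbb Eu(\theta+Z),\qquad v_\varphi(\theta)=\mathbb E[Z\cdot\varphi(\theta+Z)].$$

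**Lemma 2.1** *Let $g\in\mathcal G$. Then*
$$\int\mathbb E|u(\theta+Z)|^2d\pi(\theta)\le M\|u\|_{W^r}^2. \tag{7}$$
*In particular, $A:W^r\to L^2(\pi)$ is bounded and $v_\varphi\in L^2(\pi)$. Under (A) or (B), $\mathbb E|u(\theta+Z)|^2$ is finite for every $\theta$, and $Au$ and $v_\varphi$ are continuous.*

**Proof.** By (5), $\mathbb Ee^{-s_0|y-Z|^\gamma}\le Me^{-4a|y|^\gamma}$. Fubini's theorem gives (7). The claims about $L^2(\pi)$ follow from the Cauchy–Schwarz inequality.

Under (A) we use (5), and under (B) we use (5) and (6). In both cases,
$$\mathbb E|u(\theta+Z)|^2\le C'e^{s_0|\theta|^\gamma}\|u\|_{W^r}^2\quad\text{for all }\theta,$$
with $C'$ independent of $u$ and $\theta$. Approximating $u$ and $\varphi$ by functions in $C_c^\infty$, we see that $Au$ and $v_\varphi$ are locally uniform limits of continuous functions. ■

Equation (3), for almost every $\theta$, now reads $Au=v_\varphi$. For $\delta>0$, let $u_\delta$ be the unique minimizer of the Tikhonov functional
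$$J_\delta(u)=\|Au-v_\varphi\|_{L^2(\pi)}^2+\delta\|u\|_{W^r}^2,$$
that is, $u_\delta=(\delta+A^*A)^{-1}A^*v_\varphi$. For real $\nu\in C_c^\infty(\mathbb R^d)$, define a bounded functional on $W^r$ by
$$\ell_\nu(u)=\int\nu(\theta)Au(\theta)\,d\theta=\int u(y)(\nu*g)(y)\,dy .$$

**Lemma 2.2** *Suppose that*
$$\Big|\int\nu(\theta)v_\varphi(\theta)\,d\theta\Big|\le D\|\ell_\nu\|\quad\text{for all real }\nu\in C_c^\infty(\mathbb R^d). \tag{8}$$
*Then $Au=v_\varphi$ has a solution in $W^r$. The solution of least norm, denoted by $S\varphi$, satisfies $\|S\varphi\|_{W^r}\le D$. Moreover,*
$$\|u_\delta\|_{W^r}\le D,\qquad\|Au_\delta-v_\varphi\|_{L^2(\pi)}^2\le\delta D^2,$$
*and $u_\delta\to S\varphi$ in $W^r$ as $\delta\to0$.*

**Proof.** By (8), the map $\ell_\nu\mapsto\int\nu v_\varphi$ is a well defined linear functional of norm at most $D$ on a subspace of $(W^r)^*$. The Hahn–Banach theorem and reflexivity give $u\in W^r$ with $\|u\|\le D$ and $\ell_\nu(u)=\int\nu v_\varphi$ for all $\nu$. Hence $Au=v_\varphi$ almost everywhere.

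The inequality $J_\delta(u_\delta)\le J_\delta(S\varphi)=\delta\|S\varphi\|^2$ gives both bounds on $u_\delta$. It also shows that every weak limit point of $u_\delta$ is a solution of norm at most $\|S\varphi\|$, and therefore equals $S\varphi$. Since $\|u_\delta\|\le\|S\varphi\|$, the convergence is strong. ■

The function $S\varphi$ is the only solution orthogonal to $\ker A$, so it depends linearly on $\varphi$. Its approximation $u_\delta$ does not require locating the zeros of $g^{\rm ft}$.

## 3 Existence and approximation results

Let $H^m$ be the usual $L^2$ Sobolev space on $\mathbb R^d$ of real order $m$. To allow unbounded rules, fix $b\ge0$ and put
$$\omega_b(y)=\prod_{i=1}^d\cosh(by_i),\qquad\|\varphi\|_{m,b}=\|\varphi/\omega_b\|_{H^m}.$$
If $m\ge r$ and $\|\varphi\|_{m,b}<\infty$, the components of $\varphi$ belong to $W^r$.

Since $p$ and $\gamma$ are conjugate exponents, Young's inequality shows that for $g\in\mathcal G$ the function $g^{\rm ft}$ is entire, with
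$$g^{\rm ft}(0)=1,\qquad|g^{\rm ft}(z)|\le M\exp(C|\operatorname{Im}z|^p),\quad z\in\mathbb C^d. \tag{9}$$

**Lemma 3.1** *Let $g\in\mathcal G$. For every real $\nu\in C_c^\infty(\mathbb R^d)$ and every $\sigma\in[-b,b]^d$,*
$$\int_{\mathbb R^d}\frac{|\nu^{\rm ft}(t+i\sigma)\,\nabla g^{\rm ft}(t+i\sigma)|^2}{(1+|t|)^{2(r+\alpha)}}\,dt\le C\|\ell_\nu\|^2 .$$

The proof is given in Section 4. We can now state the main result.

**Theorem 3.2** *Let $\gamma>1$ and $g\in\mathcal G$. Let $r\ge0$ be an integer, and suppose that $\|\varphi\|_{r+\alpha,b}<\infty$. Then the solution $u=S\varphi$ exists and*
$$\|S\varphi\|_{W^r}\le C\|\varphi\|_{r+\alpha,b}, \tag{10}$$
*with $C$ independent of $g$. For almost every $\theta$, the variable $u(\theta+Z)$ has finite variance and (3) holds. Under (A) or (B), this is true for every $\theta$.*

**Proof.** Let $\nu\in C_c^\infty$ be real and put $q(y)=\mathbb E[Z\nu(y-Z)]$. This function is bounded and decays faster than any exponential. Moreover,
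$$\int\nu v_\varphi=\int\varphi\cdot q,\qquad q^{\rm ft}=-i\,\nu^{\rm ft}\,\nabla g^{\rm ft}.$$
With $\varphi_0=\varphi/\omega_b$, we have
$$\varphi(y)=2^{-d}\sum_{e\in\{-1,1\}^d}e^{-b\,e\cdot y}\varphi_0(y).$$
The Fourier transform of $e^{-\sigma\cdot y}q(y)$ is $q^{\rm ft}(t+i\sigma)$. Parseval's identity, the Cauchy–Schwarz inequality and Lemma 3.1 therefore give
$$\Big|\int\nu v_\varphi\Big|\le C\|\varphi_0\|_{H^{r+\alpha}}\|\ell_\nu\| .$$
This is (8), and the conclusions follow from Lemmas 2.1 and 2.2. ■

The case $r=0$ covers many estimators in common use.

**Corollary 3.3** *Let $Z$ have a density with $g(z)\le Be^{-c|z|^\gamma}$ for some $B,c>0$.*

*(i) If $\gamma=2$, every Lipschitz estimator of $\theta\in\mathbb R^d$ has a risk estimate that is unbiased for all $\theta$.*

*(ii) If $\gamma>3$ and $d=1$, the same is true of the discontinuous hard thresholding estimator $y\,\mathbf 1\{|y|>\tau\}$, $\tau>0$.*

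**Proof.** Conditions (2) and (A) hold with $s_0=c/2$. In (i), $\alpha=1$ and $\varphi$ is Lipschitz, so $\|\varphi\|_{1,1}<\infty$. In (ii), $\varphi(y)=y\,\mathbf 1\{|y|\le\tau\}$ has $\varphi^{\rm ft}(t)=O(1/|t|)$. It therefore belongs to $H^\alpha$, because $\alpha<1/2$. ■

Part (i) applies to soft thresholding and to projections onto closed convex sets, and the coordinates of $Z$ may be dependent. A bounded density with compact support satisfies the hypothesis for every $\gamma$.

The variance in Theorem 3.2 may grow with $|\theta|$. On the line, more smoothness gives a solution that is bounded and explicit. Let $c_j$ be the cumulants of $Z$, and let $\lambda$ run over the zeros of $G(w)=\mathbb Ee^{wZ}$, counted with multiplicity. For $v\in L^1(\mathbb R)$, put
$$I_\lambda v(y)=\begin{cases}\displaystyle\int_{-\infty}^ye^{\lambda(y-x)}v(x)\,dx,&\operatorname{Re}\lambda\le0,\\[2mm]\displaystyle-\int_y^{\infty}e^{\lambda(y-x)}v(x)\,dx,&\operatorname{Re}\lambda>0.\end{cases}$$

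**Theorem 3.4** *Let $d=1$, $g\in\mathcal G$ and $k=\lfloor p\rfloor+1$. Let $\varphi$ be continuous, with weak derivatives $\varphi,\varphi',\dots,\varphi^{(k)}\in L^1$. Then*
$$u=\sum_{j=1}^k\frac{c_j}{(j-1)!}\varphi^{(j-1)}+\sum_\lambda\lambda^{-k}I_\lambda\varphi^{(k)} \tag{11}$$
*satisfies (3) for every $\theta$, and $\sup|u|\le C\sum_{j=1}^k\|\varphi^{(j)}\|_{L^1}$.*

**Proof.** By (9) and Jensen's formula, $G$ has at most $C(1+\rho^p)$ zeros in $|w|\le\rho$. It has none in a fixed disk about $0$, since $G(0)=1$ and $|G'|\le C$ on the unit disk. Hence $\sum|\lambda|^{-k}\le C$. We also have $|c_j|\le C$, $\sup|\varphi^{(j-1)}|\le\|\varphi^{(j)}\|_{L^1}$ and $\sup|I_\lambda v|\le\|v\|_{L^1}$. This proves the bound on $u$.

By density, it is enough to prove (3) for $\varphi\in C_c^\infty$. Hadamard's factorization [11], with primary factors of genus $k$, gives
$$G'(w)=G(w)\sum_{j=1}^k\frac{c_jw^{j-1}}{(j-1)!}+\sum_\lambda\frac{w^k}{\lambda^k}\,\frac{G(w)}{w-\lambda}. \tag{12}$$
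For real $t$ we have $|G(it)/(it-\lambda)|\le C$. This is clear if $|\operatorname{Re}\lambda|\ge1$. Otherwise it follows from $G(\lambda)=0$ and the bound $|G'|\le C$ on $|\operatorname{Re}w|\le1$.

Write $\varphi(y)=\int\tilde\varphi(t)e^{ity}dt$. Then
$$\mathbb E\,I_\lambda\varphi^{(k)}(\theta+Z)=\int\tilde\varphi(t)e^{it\theta}(it)^k\frac{G(it)}{it-\lambda}\,dt .$$
For $\operatorname{Re}\lambda\neq0$ this is Fubini's theorem. For $\operatorname{Re}\lambda=0$, replace $\lambda$ by $\lambda-\varepsilon$ and let $\varepsilon\downarrow0$, using dominated convergence on both sides.

Now put $w=it$ in (12), multiply by $\tilde\varphi(t)e^{it\theta}$ and integrate term by term. The left side becomes $\mathbb E[Z\varphi(\theta+Z)]$, and the right side becomes $\mathbb Eu(\theta+Z)$. ■

A centered normal law has no zeros and only one nonzero cumulant, so (11) reduces to Stein's formula.

We return to model (1), in any dimension. Take $r>d/2$ and $b=0$, and write $\|\varphi\|$ for the norm of $\mathcal H=H^{r+\alpha}(\mathbb R^d;\mathbb R^d)$. The loss of a rule and its estimate are
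$$L_n(\varphi)=\frac1n\sum_{j=1}^n|Y_j-\varphi(Y_j)-X_j|^2,$$
$$U_n(\varphi)=\mathbb E|Z|^2+\frac1n\sum_{j=1}^n\big(|\varphi(Y_j)|^2-2S\varphi(Y_j)\big).$$
By (6) and (10), $U_n$ is continuous and convex on $\mathcal H$. Let $\varphi_{n,\delta}$ be the unique minimizer of $U_n(\varphi)+\delta\|\varphi\|^2$. It depends on the data only through $Y_1,\dots,Y_n$.

**Theorem 3.5** *Let $g\in\mathcal G$ and $r>d/2$. Let $X_1,\dots,X_n$ be random or fixed, independent of the errors, with $\frac1n\sum_j\mathbb Ee^{s_0|X_j|^\gamma}\le M$. Then*
$$\mathbb E\sup_{\|\varphi\|\le1}|U_n(\varphi)-L_n(\varphi)|^2\le\frac Cn ,$$
*and for every $\delta>0$,*
$$\mathbb EL_n(\varphi_{n,\delta})\le\mathbb E\inf_{\varphi\in\mathcal H}\big(L_n(\varphi)+\delta\|\varphi\|^2\big)+\frac C{n\delta}.$$

**Proof.** Define random elements $\xi_j\in\mathcal H$ by
$$\langle\xi_j,\varphi\rangle=S\varphi(Y_j)-Z_j\cdot\varphi(Y_j).$$
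By (6), (10) and Sobolev's inequality, $\|\xi_j\|^2\le C(e^{4a|Y_j|^\gamma}+|Z_j|^2)$. Given $X_1,\dots,X_n$, the $\xi_j$ are independent. They are centered by Theorem 3.2. It follows from (5) that their average $\xi$ satisfies $\mathbb E\|\xi\|^2\le C/n$. The first claim now follows from
$$U_n(\varphi)-L_n(\varphi)=\mathbb E|Z|^2-\frac1n\sum_j|Z_j|^2-2\langle\xi,\varphi\rangle. \tag{13}$$

Write $\hat\varphi=\varphi_{n,\delta}$. Strong convexity gives, for all $\varphi$,
$$U_n(\hat\varphi)+\delta\|\hat\varphi\|^2+\delta\|\hat\varphi-\varphi\|^2\le U_n(\varphi)+\delta\|\varphi\|^2 .$$
Together with (13), this yields
$$L_n(\hat\varphi)-L_n(\varphi)-\delta\|\varphi\|^2\le2\langle\xi,\hat\varphi-\varphi\rangle-\delta\|\hat\varphi-\varphi\|^2\le\frac{\|\xi\|^2}{\delta}.$$
Taking the supremum over $\varphi$ and then the expectation proves the second claim. ■

With $\delta=n^{-1/2}$, the expected loss is within $(C+V^2)n^{-1/2}$ of that of the best rule with $\|\varphi\|\le V$, even if that rule is chosen with knowledge of the $X_j$.

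We finish this section by showing that neither the order $\alpha$ nor the condition $\gamma>1$ can be improved.

**Theorem 3.6** *Let $d=1$, $s_0>0$ and $\gamma\ge1$. There are a density $g$, satisfying (2) and (A) for some $M$ and $B$, and a continuous compactly supported $\varphi$ with the following properties.*

*(i) If $\gamma>1$, then $\varphi$ belongs to $H^m$ and to the Hölder class $C^m$ for every $0<m<1/(\gamma-1)$. If $\gamma=1$, then $\varphi\in C^\infty$.*

*(ii) No measurable $u$ with $\mathbb Eu(\theta_0+Z)^2<\infty$ for some $\theta_0$ satisfies (3) for almost every $\theta$.*

*In particular, the rule $y-\varphi(y)$ has no unbiased risk estimate of finite variance.*

**Proof.** By a change of scale, it is enough to take $s_0=1$. In this proof, $c$ and $C$ are positive constants independent of the index $k$. Choose $\kappa>0$ such that, for all real $x,y$,
$$j|x+y|^\gamma\le(j+1)|x|^\gamma+\kappa|y|^\gamma,\qquad j=6,7,8,9. \tag{14}$$

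**Step 1.** We construct a probability density $\psi$ with $\psi(x)\le C\exp(-(2^\gamma\kappa+8)|x|^\gamma)$ and
$$|\psi^{\rm ft}(t)|+|(x\psi)^{\rm ft}(t)|\le\begin{cases}C\exp(-c|t|^p),&\gamma>1,\\C\exp(-ce^{c|t|}),&\gamma=1.\end{cases} \tag{15}$$

For $\gamma>1$, there is a nonzero function $\psi_1$ with $|\psi_1(x)|\le Ce^{-c|x|^\gamma}$ and $|\psi_1^{\rm ft}(t)|\le Ce^{-c|t|^p}$. This is the nontriviality of the Gelfand–Shilov space $S^{1/p}_{1/\gamma}$ [8, Chapter IV, §8]. For $\gamma=1$, define $\psi_1^{\rm ft}(t)=\exp(-\cosh t)$. Shifting the contour to $\operatorname{Im}t=\pm1$ gives $|\psi_1(x)|\le Ce^{-|x|}$.

Take $\psi(x)$ proportional to $|\psi_1(Nx)|^2$, with $N$ large. Its Fourier transform is a convolution of two functions with decay of the form (15), so it has such decay too. Since $(\psi^{\rm ft})''$ is bounded, Taylor's formula gives
$$|(\psi^{\rm ft})'(t)|\le C\sup_{|s-t|\le1}|\psi^{\rm ft}(s)|^{1/2}.$$
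This proves (15).

**Step 2.** For $k\ge1$ put $t_k=2^k$. Let $\Omega_k=t_k^p$ if $\gamma>1$, and $\Omega_k=\exp\sqrt{t_k}$ if $\gamma=1$. Put
$$z_k=\Omega_k^{1/\gamma}/k,\qquad\varepsilon_k=\exp(-(\kappa+1)z_k^\gamma).$$
Then $z_k^\gamma=o(\Omega_k)$. With a normalizing constant $c_0$, define the density
$$g(z)=c_0\Big[\big(\psi*e^{-8|\cdot|^\gamma}\big)(z)+\sum_{k\ge1}\varepsilon_k\big(2+e^{it_kz}+e^{-it_kz}\big)\psi(z-z_k)\Big].$$
By (14),
$$ce^{-9|z|^\gamma}\le g(z)\le Ce^{-7|z|^\gamma}. \tag{16}$$

Let $\nu_k(x)=\varepsilon_k^{-1}e^{it_kx}\psi(x+z_k)$ and $\Psi=\psi*\psi$. Using (14) again, we get
$$\Psi(y)\le Ce^{-7|y|^\gamma},\qquad(|\nu_k|*g)(y)\le C\exp(Cz_k^\gamma-6|y|^\gamma). \tag{17}$$
Separating the term of $g$ with frequency $t_k$, we write
$$(\nu_k*g)(y)=c_0e^{it_ky}\Psi(y)+\rho_k(y),$$
$$(\nu_k*(zg))(y)=c_0e^{it_ky}\Big(z_k+\frac y2\Big)\Psi(y)+\tilde\rho_k(y). \tag{18}$$

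Every other term of $g$ has a frequency $t'\in\{0,\pm t_1,\pm t_2,\dots\}$ with $|t'-t_k|\ge t_k/2$. For each $t$, one of $|t+t_k|$ and $|t+t'|$ is then at least $t_k/4$. So (15) gives
$$\int|\psi^{\rm ft}(t+t_k)|\big(|\psi^{\rm ft}(t+t')|+|(x\psi)^{\rm ft}(t+t')|\big)dt\le Ce^{-c\Omega_k}.$$
We have $\sum_l\varepsilon_l(1+z_l)<\infty$ and $\ln(1/\varepsilon_k)=o(\Omega_k)$. Fourier inversion therefore yields
$$\sup|\rho_k|+\sup|\tilde\rho_k|\le Ce^{-c\Omega_k}. \tag{19}$$
Write $|\rho_k|^2=|\rho_k|^{1/6}|\rho_k|^{11/6}$. Bounding the first factor by (19) and the second by (17), we find $|\rho_k(y)|^2\le Ce^{-11|y|^\gamma}$. Consequently,
$$\sup_k\int|(\nu_k*g)(y)|^2e^{10|y|^\gamma}dy<\infty. \tag{20}$$

**Step 3.** Let $\varphi$ be real, bounded and compactly supported. Suppose that $u$ satisfies (3) almost everywhere and that $\mathbb Eu(\theta_0+Z)^2<\infty$. By (14) and (16), $\int u^2e^{-10|y|^\gamma}dy<\infty$.

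Multiply (3) by $\nu_k(\theta)$ and integrate. Fubini's theorem applies by (17), and gives
$$\int u\,(\nu_k*g)=\int\varphi\,(\nu_k*(zg)).$$
The left side is bounded in $k$ by (20). From (18) and (19), we conclude that
$$\sup_k\,z_k\Big|\int\varphi(y)\Psi(y)\cos(t_ky)\,dy\Big|<\infty. \tag{21}$$

It remains to violate (21). Take $\chi\in C_c^\infty$ with $\chi\ge0$ and $\int\chi\Psi>0$, and put
$$m_{kl}=\int\chi(y)\Psi(y)\cos(t_ky)\cos(t_ly)\,dy.$$
By the Riemann–Lebesgue lemma, $m_{kk}\to\frac12\int\chi\Psi$ and $\sup_{l>k}|m_{kl}|\to0$. Choose signs $\eta_k=\pm1$ successively so that $\eta_k\sum_{l<k}\eta_l(l/z_l)m_{kl}\ge0$, and define
$$\varphi(y)=\chi(y)\sum_{l\ge1}\eta_l\frac l{z_l}\cos(t_ly).$$
Here $l/z_l$ equals $l^2t_l^{-\alpha}$ if $\gamma>1$, and $l^2\exp(-\sqrt{t_l})$ if $\gamma=1$. This gives (i), as well as $\sum_{l>k}l/z_l\le Ck/z_k$. Hence
$$z_k\Big|\int\varphi\Psi\cos(t_ky)\,dy\Big|\ge k\Big(m_{kk}-C\sup_{l>k}|m_{kl}|\Big)\to\infty ,$$
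which contradicts (21) and proves (ii).

Finally, any unbiased risk estimate can be written in the form (4), with $u$ satisfying (3). Since $\varphi$ is bounded, the estimate has finite variance exactly when $u(Y)$ does. ■

## 4 Proof of Lemma 3.1

We shall use a classical lemma of Landau (see [15, §3.9, Lemma $\alpha$]).

**Lemma 4.1** *Let $f$ be analytic on $|w-w_0|\le\rho$, with $f(w_0)\ne0$ and $|f(w)/f(w_0)|<e^N$ there, where $N>1$. If $|w-w_0|\le\rho/4$ and $f(w)\ne0$, then*
$$\Big|\frac{f'(w)}{f(w)}-\sum_\lambda\frac1{w-\lambda}\Big|\le\frac{C_*N}{\rho}.$$
*Here $\lambda$ runs over the zeros of $f$ in $|\lambda-w_0|\le\rho/2$, with multiplicity, and $C_*$ is an absolute constant.*

From it we derive a pointwise estimate for the derivative of one factor of a product.

**Theorem 4.2** *Let $p>1$, $r\ge0$ and $C_0\ge1$. Let $F$ and $P$ be entire on $\mathbb C^d$, and put $Q=PF$. Assume that $F(0)=1$ and, for all $z$,*
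$$|F(z)|\le C_0e^{C_0|z|^p},\qquad|Q(z)|\le C_0(1+|z|)^re^{C_0|\operatorname{Im}z|^p}.$$
*Put $Q^*(z)=\max_{|w-z|\le2}|Q(w)|$. Then, for $|\operatorname{Im}z|\le C_0$ and $R=1+|z|$,*
$$|P(z)\nabla F(z)|\le CR^{p-1}\big(Q^*(z)+\exp(-R^{p-1})\big), \tag{22}$$
*where $C$ depends only on $d,p,r,C_0$.*

**Proof.** In this proof all constants depend only on $d,p,r,C_0$. Both sides of (22) are continuous, so we may assume $F(z)\ne0$. We may also assume $P(z)\ne0$.

**Step 1.** We reduce the estimate to a complex line on which $F$ is not too small. Let $\mathcal B\subset\mathbb C^d$ be the ball of radius $(4d+2)R$ about $0$. For a suitable $C$, the function $CR^p-\ln|F|$ is nonnegative and superharmonic on $\mathcal B$. Its mean over $\mathcal B$ is at most its value $CR^p$ at $0$.

Let $e_1,\dots,e_d$ be the standard basis. The ball of radius $R$ about $z+4dRe_j$ lies in $\mathcal B$ and occupies a fixed fraction of its volume. It therefore contains a point $w_j$ with
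$$|F(w_j)|\ge\exp(-CR^p).$$
The vector $(w_j-z)/(4dR)$ is within $1/(4d)$ of $e_j$. So the unit vectors $\eta_j=(w_j-z)/|w_j-z|$ satisfy
$$|v|\le C\max_j|\eta_j\cdot v|,\qquad v\in\mathbb C^d,$$
where the dot product is bilinear. It is thus enough to bound $P(z)\,\eta_j\cdot\nabla F(z)$ for each $j$.

Fix $j$ and put
$$F_1(w)=F(z+w\eta_j),\qquad Q_1(w)=Q(z+w\eta_j),\qquad R_1=(4d+1)R.$$
We apply Lemma 4.1 to $F_1$, with $w_0=|w_j-z|\le R_1$, $\rho=4R_1$ and $N=CR^p$. At $w=0$ it gives
$$|P(z)\,\eta_j\cdot\nabla F(z)|=|Q_1(0)|\,\Big|\frac{F_1'(0)}{F_1(0)}\Big|\le|Q_1(0)|\Big(CR^{p-1}+\sum_{|\lambda|\le3R_1}\frac1{|\lambda|}\Big), \tag{23}$$
where $\lambda$ runs over the zeros of $F_1$. Since $F_1$ divides $Q_1$, the inequality remains true when $\lambda$ runs over the zeros of $Q_1$. We use it in this form.

**Step 2.** We count the zeros of $Q_1$. Let
$$x=\max_{|w|\le2}|Q_1(w)|,$$
and let $w^*$ be a point where the maximum is attained. Then $0<x\le Q^*(z)$.

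Let $1\le\rho\le3R_1$. The disk $|w|\le\rho$ lies in $|w-w^*|\le3\rho$. On the doubled disk $|w-w^*|\le6\rho$ we have $|z+w\eta_j|\le CR$ and $|\operatorname{Im}(z+w\eta_j)|\le C_0+8\rho$. Hence, on that disk,
$$|Q_1(w)|\le De^{C\rho^p},\qquad D=CR^r,$$
where the constant is chosen so that $D\ge\max\{1,x\}$. Put $\Lambda=\ln(D/x)\ge0$. By Jensen's formula centered at $w^*$,
$$\#\{\lambda:|\lambda|\le\rho\}\le C(\rho^p+\Lambda). \tag{24}$$
Summing over dyadic annuli and using $p>1$, we obtain
$$\sum_{1<|\lambda|\le3R_1}\frac1{|\lambda|}\le C(R^{p-1}+\Lambda).$$

If $|\lambda|\le1$, the entire function $Q_1(w)/(w-\lambda)$ has modulus at most $x$ on $|w|=2$. The maximum principle gives $|Q_1(0)|/|\lambda|\le x$. By (24), there are at most $C(1+\Lambda)$ such zeros. Substituting these bounds in (23), we find
$$|P(z)\,\eta_j\cdot\nabla F(z)|\le Cx\Big(R^{p-1}+\ln\frac Dx\Big). \tag{25}$$

**Step 3.** Put $x_0=\exp(-R^{p-1})$, and note that $\ln D\le CR^{p-1}$. If $x\ge x_0$, the right side of (25) is at most $CR^{p-1}x\le CR^{p-1}Q^*(z)$. That right side is increasing in $x$ on $(0,D]$. So if $x<x_0$, it is at most $CR^{p-1}x_0$. This proves (22). ■

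**Proof of Lemma 3.1.** Put $F=g^{\rm ft}$, $P=\nu^{\rm ft}$ and $Q=PF$. If $\ell_\nu=0$, then $\nu*g=0$. Hence $P\equiv0$, and there is nothing to prove. Otherwise we normalize $\|\ell_\nu\|=1$. The Riesz representation theorem gives functions $h_\beta$ with
$$\ell_\nu(u)=\sum_{|\beta|\le r}\int h_\beta\,\partial^\beta u,\qquad\sum_{|\beta|\le r}\int|h_\beta(y)|^2e^{2a|y|^\gamma}dy=1 .$$

Since $\gamma>1$, the real and imaginary parts of $y\mapsto e^{iz\cdot y}$ belong to $W^r$ for every $z\in\mathbb C^d$. Applying $\ell_\nu$ to them, we get
$$Q(z)=\sum_{|\beta|\le r}(iz)^\beta h_\beta^{\rm ft}(z). \tag{26}$$
The Cauchy–Schwarz and Young inequalities show that $h_\beta^{\rm ft}$ is entire and that
$$|h_\beta^{\rm ft}(z)|\le C\exp(C|\operatorname{Im}z|^p).$$
Together with (9), this verifies the hypotheses of Theorem 4.2 with a constant $C_0\ge b\sqrt d$ independent of $g$ and $\nu$.

It remains to estimate $Q^*$. By the sub-mean value inequality,
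$$\max_{|w-z|\le2}|h_\beta^{\rm ft}(w)|^2\le C\int_{|w-z|\le3}|h_\beta^{\rm ft}(w)|^2\,dV(w),$$
where $dV$ is Lebesgue measure on $\mathbb C^d$. Put $z=t+i\sigma$ and integrate over $t\in\mathbb R^d$. By Plancherel's theorem on each plane $\operatorname{Im}w=\tau$, the result is at most
$$C\int_{|\tau-\sigma|\le3}\int|h_\beta(y)|^2e^{-2\tau\cdot y}\,dy\,d\tau\le C.$$
In view of (26),
$$\int Q^*(t+i\sigma)^2(1+|t|)^{-2r}dt\le C.$$

Since $p-1=\alpha>0$, inequality (22) now gives
$$\int\frac{|(P\nabla F)(t+i\sigma)|^2}{(1+|t|)^{2(r+\alpha)}}\,dt\le C\int\frac{Q^*(t+i\sigma)^2}{(1+|t|)^{2r}}\,dt+C\int e^{-2(1+|t|)^\alpha}dt\le C .$$
This is the assertion of the lemma. ■
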